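# Modulus-based Synchronous Multisplitting for Implicit Complementarity Problems without Contraction, and the Number of Inner Sweeps It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modulus-based synchronous multisplitting method for an implicit complementarity problem of order $n$. We assume that the system matrix is an $H_+$-matrix and that, for one positive weight vector, it is weakly diagonally dominant and the obstacle is averaged in the weighted maximum norm. Every obstacle that is nonexpansive in this norm can be put in that form without changing the problem. If the inner iteration converges geometrically, then a fixed number of inner sweeps, independent of the right-hand side and of the particular obstacle, gives global convergence whenever a solution exists. For fixed averaging and inner convergence constants, $O(\log n)$ sweeps suffice when the solution is unique, and $O(n\log n)$ sweeps suffice in general. Examples show that neither order can be reduced.

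**AMS subject classifications:** 65F10, 65Y05, 90C33, 47H09

**Key words:** Implicit complementarity problem, modulus-based multisplitting, $H_+$-matrix, nonexpansive obstacle, inner iteration.

## 1. Introduction

Implicit complementarity problems describe obstacle problems in which the obstacle depends on the unknown, as it does in impulse control [3]. For linear complementarity problems, Bai [1] introduced modulus-based matrix splitting, and Bai & Zhang [2] gave its synchronous multisplitting (MSM) form. Hong & Li [8] carried the first method over to implicit problems, and Li & Hong [11] the second. Wang, Cao & Shi [16] revised the theory for a single splitting, and modified, two-step and relaxed variants appear in Refs. [10, 17, 18]. To our knowledge, the convergence theorems for all these implicit methods require the obstacle to vary so little that the iteration contracts to a unique solution.

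Given $M\in R^{n\times n}$, $q\in R^n$ and a mapping $m:R^n\to R^n$, the problem ICP$(q,M)$ is to find $u\in R^n$ such that
$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u))^T(Mu+q)=0. \tag{1.1}$$

The $H_+$-matrix theorem of Li & Hong [11, Theorem 4.2] assumes $|m(u)-m(u')|\le N|u-u'|$ with $N$ small, and its proof lets the number of inner sweeps tend to infinity. It does not cover the impulse control obstacle $m_i(u)=\max_j(u_j-c_{ij})$, whose Lipschitz constant is one. Classical results for such obstacles use monotonicity and exact inner solves [7]; see also Pang [12] for the underlying outer iteration. Inexact iterations of nonexpansive mappings have been analysed with errors that decay at a prescribed rate [4]. A fixed number of sweeps instead leaves an error proportional to the residual, and there is no contraction to absorb it.

We assume that $M$ is a weakly diagonally dominant $H_+$-matrix and that $m$ is $\alpha$-averaged, both for the same weight vector (Assumption 2.1). Let $\varepsilon$ be the bound (3.5) on the relative error left by the inner sweeps. It decreases geometrically with their number for $H$-compatible splittings and $\Omega\ge\operatorname{diag}(M)$. For every initial vector we prove the following.

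- If the dominance is strict and $\Omega\ge\operatorname{diag}(M)$, then an explicit bound on $\varepsilon$ that does not involve $n$ gives convergence whenever a solution exists (Theorem 4.1). This contains the theorem of Ref. [11], once its hypothesis is corrected as in Remark 3.1.
- If $\varepsilon\le\alpha/(256n)$, the method converges whenever the solution is unique. It converges R-linearly on solvable problems with a contractive or piecewise affine obstacle (Theorem 4.2).
- If $\varepsilon\le\big(\alpha/(256n\,25^nn!)\big)^2$, the method converges whenever a solution exists (Theorem 4.3).

The gap between the last two conditions is real. When $\alpha=1/2$ and $j$ sweeps leave a relative error bound of at most $3\cdot2^{-j}$, the worst-case number of sweeps needed is $\log_2n+O(1)$ for uniquely solvable problems and $\Theta(n\log n)$ for solvable ones (Corollary 5.1).

Section 2 contains the assumptions and preliminary lemmas, and Section 3 recalls the method. The convergence theorems are proved in Section 4, and the examples giving the lower bounds are constructed in Section 5.

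## 2. Preliminaries

Inequalities, absolute values and maxima of vectors and matrices are taken entrywise. We write $\mathbf 1=(1,\dots,1)^T$, $e_i$ for the unit vectors, and $[t]_+=\max\{t,0\}$. Let $D=\operatorname{diag}(M)$ and $B=D-M$. The comparison matrix of $M$ is $\langle M\rangle=|D|-|B|$. The matrix $M$ is an $H_+$-matrix if its diagonal is positive and $\langle M\rangle$ is a nonsingular $M$-matrix. In that case $\rho(D^{-1}|B|)<1$ and $|M^{-1}|\le\langle M\rangle^{-1}$ [6]. A splitting $M=F-G$ is $H$-compatible if $\langle M\rangle=\langle F\rangle-|G|$.

For a positive vector $v$, put $\|u\|=\max_i|u_i|/v_i$, and use the same symbol for the induced matrix norm. Contractions and nonexpansive mappings always refer to this norm.

**Assumption 2.1.** $M$ is an $H_+$-matrix, and there are $v>0$ and $\alpha\in(0,1)$ such that $\langle M\rangle v\ge0$ and
$$\|m(u)-m(u')-\alpha(u-u')\|\le(1-\alpha)\|u-u'\|,\qquad u,u'\in R^n. \tag{2.1}$$

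A mapping satisfying (2.1) is called $\alpha$-averaged, and it is nonexpansive. No invertibility or monotonicity of $m$ is assumed.

**Remark 2.1.** A contraction with constant $\lambda$ satisfies (2.1) with $\alpha=(1-\lambda)/2$. Moreover, problem (1.1) is unchanged when $m$ is replaced by $m_\tau=(1-\tau)I+\tau m$ with $\tau>0$. If $m$ is nonexpansive, then $m_{1/2}$ is $\frac12$-averaged. This covers the impulse control obstacle with $v=\mathbf 1$. For this weight, the five-point matrix of Ref. [11, Example 5.1] is only weakly dominant.

More generally, let $m$ have any Lipschitz constant $L$, and suppose that
$$\partial_im_i+\sum_{j\ne i}|\partial_jm_i|\,v_j/v_i\le1\quad\text{almost everywhere, for all } i.$$
For $\tau=1/(2+2L)$, the Jacobian of $2m_\tau-I$ has nonnegative diagonal and norm at most one. Hence $m_\tau$ is again $\frac12$-averaged.

From now on we take $v=\mathbf 1$ in the proofs. This loses nothing, since the problem and the method are invariant under the substitution $u\mapsto\operatorname{diag}(v)^{-1}u$. We shall use the elementary fact that
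$$\max\{a,b\}-\max\{a',b'\}\ \text{ lies between }\ a-a'\ \text{ and }\ b-b'. \tag{2.2}$$
A mapping is piecewise affine if it is a continuous selection of finitely many affine mappings.

**Lemma 2.1.** *Let Assumption 2.1 hold with $v=\mathbf 1$. For each $\psi\in R^n$ there is a unique $u=S(\psi)$ with $\min\{u-\psi,Mu+q\}=0$. If $d=\|S(\psi)-S(\chi)\|>0$, then there are an index $i$ and a sign $\omega=\pm1$ such that*
$$d=\omega\big(S(\psi)-S(\chi)\big)_i\le\omega(\psi-\chi)_i. \tag{2.3}$$
*The mapping $S$ is nonexpansive and piecewise affine.*

*Proof.* The equation reads $u=\max\{D^{-1}(Bu-q),\psi\}$. Since $\rho(D^{-1}|B|)<1$, the right side contracts in some weighted maximum norm, so $u$ exists and is unique.

Put $z=S(\psi)-S(\chi)$ and $\mathcal I=\{i:|z_i|=d\}$. If (2.3) fails, then (2.2) gives $(D^{-1}|B||z|)_i\ge d$ for all $i\in\mathcal I$. The row sums of $D^{-1}|B|$ are at most one, so its principal submatrix on $\mathcal I$ must be stochastic. This contradicts $\rho(D^{-1}|B|)<1$.

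Thus (2.3) holds and $S$ is nonexpansive. It is piecewise affine because $S(\psi)$ solves one of $2^n$ nonsingular linear systems. □

Define
$$\Phi(u)=S(m(u)),\qquad g(u)=\Phi(u)-u,\qquad \sigma(u)=\|g(u)\|.$$
The solutions of (1.1) are the zeros of $\sigma$. As $\Phi$ is nonexpansive, $\sigma$ has Lipschitz constant two and $\sigma(\Phi(u))\le\sigma(u)$.

**Lemma 2.2** ([13]). *If a piecewise affine mapping $g$ has a zero, then there are $H,\bar\sigma>0$ such that $\operatorname{dist}(u,g^{-1}(0))\le H\|g(u)\|$ whenever $\|g(u)\|\le\bar\sigma$.*

Stepanov & Teplitskaya [15] bounded the length of self-contracted polygons in finite-dimensional normed spaces; related perturbed notions are studied in Ref. [5]. We need an additive error term and an explicit constant. The proof below adapts their idea of sorting the vertices into cones and removing one coordinate at a time.

**Lemma 2.3.** *Let $p_0,\dots,p_J\in R^n$ and $a_0\le\dots\le a_J$ satisfy, in the maximum norm,*
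$$\|p_l-p_t\|\le\|p_j-p_t\|+a_l-a_j\qquad(j\le l\le t). \tag{2.4}$$
*Then, with $K_n=25^nn!$,*
$$\sum_{j<J}\|p_{j+1}-p_j\|\le K_n\big(\|p_0-p_J\|+a_J-a_0\big).$$

*Proof.* Condition (2.4) passes to subsequences, and it implies
$$\|p_j-p_{j+1}\|\le2\|p_j-p_t\|+a_{j+1}-a_j\qquad(j<t). \tag{2.5}$$
For $\mathcal I\subset\{1,\dots,n\}$ put $|z|_{\mathcal I}=\max_{i\in\mathcal I}|z_i|$, which is zero for the empty set, and $V_{\mathcal I}=\sum_j|p_{j+1}-p_j|_{\mathcal I}$. We show by induction on $k=n-|\mathcal I|$ that the length is at most
$$K_k\big(\|p_0-p_J\|+a_J-a_0+V_{\mathcal I}\big).$$
The case $k=0$ is clear, and $k=n$ is the lemma.

Let $k\ge1$. Starting from $t=J$, cut the index range into blocks $[s,t]$. Here $s$ is the largest index below $t$ with $\|p_s-p_t\|=|p_s-p_t|_{\mathcal I}$, or $s=0$ if there is none, and the next block ends at $s$. For a given block, let $R=\|p_s-p_t\|$ and $\beta=a_t-a_s$, and let $V$ be its contribution to $V_{\mathcal I}$.

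For $s<j<t$, the norm $\|p_j-p_t\|$ equals $\omega(p_j-p_t)_i$ for some $i\notin\mathcal I$ and some sign $\omega$. Choosing one such pair for each $j$ sorts these indices into at most $2k$ classes. Append $t$ to each class.

Along a class, $\omega(p_j-p_t)_i=\|p_j-p_t\|$ starts at a value at most $R+a_j-a_s$, ends at zero, and increases by no more than $a_j$ does. Its total variation is therefore at most $R+2\beta$. By the induction hypothesis for $\mathcal I\cup\{i\}$, the class has length at most $K_{k-1}(2R+3\beta+V)$.

Apply (2.5) to $j=s$ and the end of the block, and to every other $j$ and its successor in its class. The length of the block is then at most
$$2R+\beta+4kK_{k-1}(2R+3\beta+V)\le5kK_{k-1}(2R+3\beta+V).$$
All blocks but the leftmost have $R\le V$, and the leftmost has $R\le2\|p_0-p_J\|+a_J-a_0$. Summing over the blocks gives the bound
$$5kK_{k-1}\big(4\|p_0-p_J\|+5(a_J-a_0)+3V_{\mathcal I}\big).$$
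Since $K_k=25kK_{k-1}$, the induction is complete. □

## 3. MSM Iteration Method

Let $M=F_s-G_s$, $s=1,\dots,\varsigma$, be splittings, and let $E_s$ be nonnegative diagonal matrices with $\sum_sE_s=I$. Let $r>0$, and let $\Omega$ be a positive diagonal matrix such that every $\Omega+F_s$ is nonsingular.

**Method 3.1** (MSM [11]). Choose $u^0\in R^n$, and for $k=0,1,\dots$ do the following.

*Step 1:* Set $x^{0,k}=\frac r2\big(u^k-\Omega^{-1}(Mu^k+q)-m(u^k)\big)$.

*Step 2:* For $j=0,\dots,\ell_k-1$, solve in parallel
$$(\Omega+F_s)x^{j,k,s}=G_sx^{j,k}+(\Omega-M)|x^{j,k}|-r\big(Mm(u^k)+q\big), \tag{3.1}$$
and set $x^{j+1,k}=\sum_sE_sx^{j,k,s}$.

*Step 3:* Set $u^{k+1}=\frac1r\big(|x^{\ell_k,k}|+x^{\ell_k,k}\big)+m(u^k)$.

We consider the infinite sequence $\{u^k\}$. The numbers $\ell_k$ of inner sweeps may vary and may be chosen adaptively. Our theorems impose only a lower bound on them, so an inner stopping test can be used once that many sweeps have been made.

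In the variable $y^{j,k}=\frac2rx^{j,k}+m(u^k)$, Steps 1 and 3 become
$$y^{0,k}=u^k-\Omega^{-1}(Mu^k+q),\qquad u^{k+1}=\max\{y^{\ell_k,k},m(u^k)\}. \tag{3.2}$$
For $\varsigma=1$, with $p^{j,k}=\max\{y^{j,k},m(u^k)\}$, Step 2 becomes
$$(\Omega+F_1)(y^{j+1,k}-y^{j,k})=-2\big[Mp^{j,k}+q-\Omega(p^{j,k}-y^{j,k})\big]. \tag{3.3}$$

As in Ref. [11], let
$$\delta_1=\sum_sE_s\,|(\Omega+F_s)^{-1}|\,\big(|G_s|+|\Omega-M|\big). \tag{3.4}$$
We measure the accuracy of the inner iteration by
$$\varepsilon_\ell=\big\|\,\delta_1^{\ell}\,|I-\Omega^{-1}M|\,\big\|,\qquad \varepsilon=\sup_k\varepsilon_{\ell_k}. \tag{3.5}$$
The numbers $\varepsilon_\ell$ do not involve $m$ or $q$, and they decrease geometrically if $\rho(\delta_1)<1$.

This is the case in the standard setting of Ref. [2], where the splittings are $H$-compatible and $\Omega\ge D$. Indeed, with $W=\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}$,
$$0\le\delta_1\le\phi_1:=\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}\big(|G_s|+|\Omega-M|\big)=I-2W\langle M\rangle,$$
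and $\phi_1v'<v'$ for the positive vector $v'=\langle M\rangle^{-1}\mathbf 1$.

**Lemma 3.1.** *Let Assumption 2.1 hold, and put $\bar y(u)=\Phi(u)-\Omega^{-1}(M\Phi(u)+q)$. Then $\Phi(u)=\max\{\bar y(u),m(u)\}$, and*
$$\|u^{k+1}-\Phi(u^k)\|\le\|y^{\ell_k,k}-\bar y(u^k)\|\le\varepsilon\,\sigma(u^k). \tag{3.6}$$

*Proof.* The identity is the complementarity condition defining $S$. Put $\psi=m(u^k)$, $\bar u=\Phi(u^k)$ and $\bar x=\frac r2(\bar y(u^k)-\psi)$. By complementarity,
$$|\bar x|+\bar x=r(\bar u-\psi),\qquad \Omega(|\bar x|-\bar x)=r(M\bar u+q).$$
Hence $\bar x$ is a fixed point of each equation (3.1). Subtraction gives $|x^{j+1,k}-\bar x|\le\delta_1|x^{j,k}-\bar x|$. Also
$$x^{0,k}-\bar x=\tfrac r2(I-\Omega^{-1}M)(u^k-\bar u).$$
This proves the second inequality in (3.6). The first follows from (2.2) and (3.2). □

**Remark 3.1.** With $\phi_2=W|M|$, the hypothesis of Ref. [11, Theorem 4.2] is
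$$\Big(1+\frac{2\rho(\phi_2)}{1-\rho(\phi_1)}\Big)\rho(N)<1.$$
Its proof treats the spectral radius as submultiplicative, and this hypothesis is in fact insufficient. Take
$$M=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad q=0,\qquad m(u)=Nu,\qquad N=\begin{pmatrix}1/4&2\\0&1/4\end{pmatrix},$$
with $\varsigma=1$ and $F_1=\Omega=I$. The left side of the hypothesis is $1/2$, and $u=0$ is a solution. Yet $u^0=\mathbf 1$ gives $u^k=(9/4)^k\mathbf 1$ for any $\ell_k\ge1$.

What the argument of Ref. [11] needs is
$$\rho(KN)<1,\qquad K=I+2(I-\phi_1)^{-1}\phi_2. \tag{3.7}$$
In the standard setting, $K=I+\langle M\rangle^{-1}|M|=2\langle M\rangle^{-1}D$. Under (3.7), the vector $v=(I-KN)^{-1}K\mathbf 1$ is positive and satisfies
$$Dv\ge\langle M\rangle v=2D(Nv+\mathbf 1)>0.$$
Thus $M$ is strictly dominant and $m$ is a contraction with constant below $1/2$. This is a special case of Theorem 4.1.

## 4. Convergence Theory

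Throughout this section Assumption 2.1 holds, $u^0$ is arbitrary, $\{u^k\}$ is generated by Method 3.1, and $\sigma_k=\sigma(u^k)$.

We begin with the case $\kappa:=\|I-\Omega^{-1}M\|<1$, which occurs when $\Omega\ge D$ and $\langle M\rangle v>0$.

**Theorem 4.1.** *Suppose that $\kappa<1$ and $\varepsilon\le(1-\kappa)/4$. If ICP$(q,M)$ is solvable, then $\{u^k\}$ converges to a solution; otherwise $\{u^k\}$ is unbounded. If $m$ is a contraction with constant $\lambda$, the convergence is linear with factor at most $\max\{\lambda,(1+\kappa)/2\}$.*

*Proof.* The mapping $\bar y$ has Lipschitz constant $\kappa$. For any solution $u^*$ we have $\sigma_k\le2\|u^k-u^*\|$. Hence (2.2) and Lemma 3.1 give
$$\|u^{k+1}-u^*\|\le\max\big\{(\kappa+2\varepsilon)\|u^k-u^*\|,\ \|m(u^k)-m(u^*)\|\big\}.$$
This proves the last assertion, and shows that the distance to every solution is nonincreasing. It remains to show that $\sigma_k\to0$ whenever $\{u^k\}$ is bounded, since a cluster point is then a solution. We use a backward argument of the kind introduced by Ishikawa [9].

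Put $\Delta^k=u^{k+1}-u^k$, and suppose that $s=\limsup\|\Delta^k\|>0$. By (3.6), $\sigma_k\le\frac43\|\Delta^k\|$, so
$$\limsup\|y^{\ell_{k+1},k+1}-y^{\ell_k,k}\|\le\big(\kappa+\tfrac83\varepsilon\big)s<s.$$
Choose indices $k_j\to\infty$ such that $\Delta^{k_j-t}$ converges to some $\Delta^{(t)}$ for every $t\ge0$, with $\omega\Delta^{(0)}_i=s$ for some index $i$ and sign $\omega$. If $\omega\Delta_i^{(t)}=s$, then (2.2), the last display and (2.1) imply
$$s\le\alpha\,\omega\Delta_i^{(t+1)}+(1-\alpha)s.$$
Thus $\omega\Delta_i^{(t)}=s$ for all $t$, which contradicts boundedness. Therefore $s=0$ and $\sigma_k\to0$. □

Under weak dominance, the inner error can increase the distance to a solution. We therefore construct another Lyapunov function. Suppose that (1.1) is solvable, and for $c,b\ge0$ put
$$Z_c=\{u:\sigma(u)\le c\},\qquad d_c(u)=\operatorname{dist}(u,Z_c),\qquad U_b(u)=\int_b^\infty d_c(u)\,dc.$$
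The function $d_c(u)$ is nonexpansive in $u$, nonincreasing in $c$, and zero for $c\ge\sigma(u)$. Hence
$$0\le U_b(u)\le[\sigma(u)-b]_+\,d_b(u). \tag{4.1}$$

Below we find points of $Z_c$ by solving fixed-point problems on boxes. This device is familiar from the theory of approximate fixed points in hyperconvex spaces [14]. The coordinatewise projection onto a box $Q$ is denoted by $\Pi_Q$.

**Lemma 4.1.** *For all $c\ge0$ we have $d_c(\Phi(u))\le d_c(u)$. If $c<\sigma(u)$, then*
$$d_c(\Phi(u))\le d_c(u)-\frac\alpha4\min_i\big|\,|g_i(u)|-c\,\big|.$$

*Proof.* Let $y\in Z_c$ be nearest to $u$, and put
$$d=\|u-y\|,\quad\psi=m(u),\quad\chi=m(y),\quad u^+=S(\psi),\quad y^+=S(\chi).$$
Then $y^+\in Z_c$ and $\|u^+-y^+\|\le\|\psi-\chi\|\le d$, which proves the first assertion.

Now let $c<\sigma(u)$. Denote the minimum in the lemma by $\gamma$, assume that $\gamma>0$, and put $t=\alpha\gamma/4$. Since $\sigma(u)\ge c+\gamma$, we have $d\ge\gamma/2\ge2t$. Call an index $i$ *critical* if, for a necessarily unique sign $\omega_i$,
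$$\omega_i(\psi-\chi)_i>d-2t\qquad\text{and}\qquad\omega_i(u^+-y^+)_i>d-2t.$$

Let $i$ be critical. By (2.1), $d-2t<\alpha\omega_i(u-y)_i+(1-\alpha)d$. Thus both $\omega_i(u-y)_i$ and $\omega_i(u^+-y^+)_i$ lie in $(d-\gamma/2,d]$, and so $|g_i(u)-g_i(y)|<\gamma/2$. It follows that $|g_i(u)|<c+\gamma/2$. By the definition of $\gamma$, this forces $|g_i(u)|\le c-\gamma$, and hence $|g_i(y)|\le c-\gamma/2$.

The mapping $T=m\circ S$ is nonexpansive, and $T(\chi)-\chi=m(y^+)-m(y)$. By (2.1),
$$\|T(\chi)-\chi\|\le c,\qquad|T_i(\chi)-\chi_i|\le\alpha|g_i(y)|+(1-\alpha)c\le c-2t\quad(i\text{ critical}).$$
Consider the box
$$Q=\{\chi':\ \|\chi'-\chi\|\le t,\ \ \chi'_i=\chi_i+\omega_it\text{ for critical }i\}.$$
Brouwer's theorem provides $\chi'=\Pi_QT(\chi')$. For critical $i$, we have $|T_i(\chi')-\chi'_i|\le(c-2t)+2t=c$. For the other indices, $|T_i(\chi')-\chi_i'|$ is the distance from $T_i(\chi')$ to $[\chi_i-t,\chi_i+t]$. This is at most $c$, because $|T_i(\chi')-\chi_i|\le t+c$. Therefore $y'=S(\chi')$ satisfies
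$$\sigma(y')\le\|T(\chi')-\chi'\|\le c.$$

Suppose that $\|u^+-y'\|>d-t$. By (2.3), there are $i$ and $\omega$ with
$$\omega(\psi-\chi')_i\ge\omega(u^+-y')_i>d-t.$$
Since $\|y'-y^+\|\le\|\chi'-\chi\|\le t$, the index $i$ is critical and $\omega_i=\omega$. But then $\omega(\psi-\chi')_i=\omega(\psi-\chi)_i-t\le d-t$, a contradiction. Hence $d_c(u^+)\le d-t$. □

**Lemma 4.2.** *Let $A=256n/\alpha$ and $\varepsilon\le1/A$. If $\sigma_k\ge2b$, then*
$$U_b(u^{k+1})\le U_b(u^k)-\frac2A\sigma_k^2.$$

*Proof.* The set of $c$ within distance $t$ of one of $n$ given numbers has measure at most $2nt$. So the integral of the distance to those numbers, over an interval of length $L$, is at least
$$\int_0^{L/(2n)}(L-2nt)\,dt=\frac{L^2}{4n}.$$
Integrating Lemma 4.1, with $L=\sigma_k-b\ge\sigma_k/2$, gives
$$U_b(\Phi(u^k))\le U_b(u^k)-\frac{\alpha\sigma_k^2}{64n}=U_b(u^k)-\frac4A\sigma_k^2.$$
By (3.6), $\sigma_{k+1}\le(1+2\varepsilon)\sigma_k\le2\sigma_k$. Thus $d_c(u^{k+1})$ vanishes for $c\ge2\sigma_k$, and for every $c$ it exceeds $d_c(\Phi(u^k))$ by at most $\varepsilon\sigma_k$. Consequently $U_b(u^{k+1})\le U_b(\Phi(u^k))+2\varepsilon\sigma_k^2$, and the lemma follows. □

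**Theorem 4.2.** *Suppose that $\varepsilon\le\alpha/(256n)$. If ICP$(q,M)$ has no solution, then $\{u^k\}$ is unbounded. If it has a solution, then $\sum_k\sigma_k^2<\infty$, and the following hold.*

*(a) If the solution is unique, then $\{u^k\}$ converges to it.*

*(b) If $m$ is a contraction or is piecewise affine, then $\{u^k\}$ converges R-linearly to a solution.*

*Proof.* Let the problem be solvable. Lemma 4.2 with $b=0$ gives $\sum_k\sigma_k^2\le\frac A2U_0(u^0)$, so $\sigma_k\to0$.

(a) Let $u^*$ be the solution, and fix $t>0$. The minimum $c(t)$ of $\sigma$ on the sphere $\|y-u^*\|=t$ is positive. We claim that $\sigma(u)\ge c(t)$ whenever $R=\|u-u^*\|\ge t$.

The set
$$Q=\{y:\|y-u^*\|\le t,\ \|y-u\|\le R-t\}$$
is a nonempty box contained in that sphere. For $y\in Q$ we have $\|\Phi(y)-u^*\|\le t$ and $\|\Phi(y)-u\|\le R-t+\sigma(u)$. Each coordinate of $\Phi(y)$ is therefore within $\sigma(u)$ of the corresponding interval of $Q$. A fixed point $y$ of $\Pi_Q\Phi$ thus has $\sigma(y)\le\sigma(u)$, which proves the claim. Since $\sigma_k\to0$ and $t$ is arbitrary, $u^k\to u^*$.

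(b) There is $H>1$ such that $d_0(u^k)\le H\sigma_k$ for all large $k$. For a contraction this is the usual error bound, and for piecewise affine $m$ it follows from Lemmas 2.1 and 2.2. By (4.1), $U_0(u^k)\le H\sigma_k^2$. Lemma 4.2 now gives, for large $k$,
$$U_0(u^{k+1})\le\Big(1-\frac2{AH}\Big)U_0(u^k),\qquad\sigma_k^2\le\frac A2U_0(u^k).$$
As $\|u^{k+1}-u^k\|\le2\sigma_k$, the sequence converges R-linearly, and its limit is a zero of $\sigma$.

Finally, without assuming solvability, suppose that all iterates lie in a compact box $Q$. The mapping
$$\tilde m(u)=\alpha u+m(\Pi_Qu)-\alpha\Pi_Qu$$
satisfies (2.1) and agrees with $m$ on $Q$. Since $\|S(\tilde m(u))\|\le\alpha\|u\|+\text{const}$, the problem with obstacle $\tilde m$ is solvable by Brouwer's theorem. It generates the same iterates, so $\sigma_k\to0$. Any cluster point then solves (1.1). □

**Theorem 4.3.** *Suppose that*
$$\varepsilon\le\Big(\frac{\alpha}{256\,n\,25^n\,n!}\Big)^2.$$
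*If ICP$(q,M)$ is solvable, then $\{u^k\}$ converges to a solution.*

*Proof.* Let $u^*$ be a solution. If some $\sigma_k$ vanishes, the sequence is stationary from then on by (3.6), so assume that none does. By Theorem 4.2, $\sigma_k\to0$.

Put $c_j=2^{-j}\sigma_0$, and let $k_j$ be the first index $k$ with $\sigma_k\le c_j$. Then $k_j\to\infty$. Write
$$p_j=u^{k_j},\qquad\Lambda_j=\sum_{k<k_j}\sigma_k.$$
For $k_j\le k<k_{j+1}$ we have $\sigma_k>c_{j+1}=2c_{j+2}$. Lemma 4.2 and (4.1), with $b=c_{j+2}$, give
$$\frac2Ac_{j+1}(\Lambda_{j+1}-\Lambda_j)\le U_b(p_j)\le\frac32c_{j+1}d_b(p_j).$$
Hence
$$\Lambda_{j+1}-\Lambda_j\le A\|p_j-p\|\qquad\text{whenever }\sigma(p)\le c_{j+2}. \tag{4.2}$$

Put $C=AK_n\ge6400$, $h=\lceil2\log_2C\rceil$ and $\theta=2^{-h}+\varepsilon$. The hypothesis says that $\varepsilon\le C^{-2}$, so $\theta\le2C^{-2}$. If $k<k_l$ and $\sigma(p)\le2^{-h}c_l$, then
$$\|u^{k+1}-p\|\le\|u^k-p\|+\sigma(p)+\varepsilon\sigma_k\le\|u^k-p\|+\theta\sigma_k. \tag{4.3}$$

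Fix $J\ge h$. For each $i=0,\dots,h-1$, list the points $p_i,p_{i+h},p_{i+2h},\dots$ with indices below $J$, and append $u^*$. Attach the number $\theta\Lambda_j$ to $p_j$ and the number $\theta\Lambda_J$ to $u^*$. Summing (4.3) shows that each list satisfies (2.4), and also that $\|p_i-u^*\|\le\|u^0-u^*\|+\theta\Lambda_i$. By Lemma 2.3, each list has length at most $K_n(\|u^0-u^*\|+\theta\Lambda_J)$.

Apply (4.2) to each $p_j$, $j<J$, and its successor in its list. This yields
$$\Lambda_J\le hC\big(\|u^0-u^*\|+\theta\Lambda_J\big).$$
Since $hC\theta\le2h/C\le1/2$, the numbers $\Lambda_J$ are bounded. Therefore $\sum_k\|u^{k+1}-u^k\|\le2\sum_k\sigma_k<\infty$, and the limit of $\{u^k\}$ is a solution. □

The Lipschitz bound one in Remark 2.1 cannot be raised. For $n=1$, $M=F_1=\Omega=1$, $q=0$ and $m(u)=\lambda u$ with $\lambda>1$, the iterates diverge from every $u^0>0$, although $u=0$ is a solution. The same holds for every $m_\tau$.

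## 5. Lower Bounds on the Number of Sweeps

Both examples below use the same matrices. Write $u=(x,z,f)$ with $x\in R^{n_1}$ and $z,f\in R^{n_2}$, and let $P\in R^{n_2\times n_1}$ be nonnegative with row sums one. Take $\varsigma=1$, $v=\mathbf 1$, and
$$M=\begin{pmatrix}I&O&O\\-P&I&O\\O&-I&I\end{pmatrix},\qquad F_1=\begin{pmatrix}I&O&O\\O&I&O\\O&-I&I\end{pmatrix},$$
$$\Omega=\operatorname{diag}(I,3I,I),\qquad q=(4\cdot\mathbf 1,\,4\cdot\mathbf 1,\,0). \tag{5.1}$$
Then $M$ is a nonsingular $M$-matrix with $M\mathbf 1\ge0$, the splitting is $H$-compatible, and $\Omega\ge D$. Moreover,
$$\delta_1=\begin{pmatrix}O&O&O\\P/2&I/2&O\\P/4&3I/4&O\end{pmatrix},\qquad\|I-\Omega^{-1}M\|=1,$$
so that
$$\varepsilon_j\le3\cdot2^{-j}\qquad(j\ge1). \tag{5.2}$$
An example can be extended to any larger order by adding $x$-coordinates with zero columns in $P$ and obstacle zero.

**Lemma 5.1.** *Let $\ell$ be odd, $\mu=2^{-\ell}$, and $m(u)=(\psi_x,\psi_z,\psi_f)$. Suppose that*
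$$\|\psi_x\|\le1,\qquad\psi_z\ge-\mathbf 1,\qquad2\|\psi_z-z\|+\|\psi_x-x\|\le2.$$
*Then one outer step with $\ell$ sweeps maps $u$ to*
$$x^+=\psi_x,\qquad z^+=\psi_z,\qquad f^+=\max\Big\{\psi_f,\ \psi_z+\mu(\psi_z-z)+\frac\mu2P(\psi_x-x)\Big\}. \tag{5.3}$$

*Proof.* We use (3.2) and (3.3), omitting the outer index. The first block row gives $y_x^j=-4\cdot\mathbf 1$, so $p^j_x=\psi_x$. Put
$$\bar y_z=\psi_z-\tfrac13(\psi_z-P\psi_x+4\cdot\mathbf 1),\qquad E=y_z^0-\bar y_z=\tfrac23(z-\psi_z)+\tfrac13P(x-\psi_x).$$
The hypotheses give $\bar y_z\le\psi_z-\frac23\mathbf 1$ and $\|E\|\le\frac23$. By induction, the second block row gives $y_z^j=\bar y_z+(-\frac12)^jE\le\psi_z$, so $p_z^j=\psi_z$. The third block row now gives
$$y_f^\ell=\psi_z+\tfrac12(y_z^\ell-y_z^{\ell-1})=\psi_z-\tfrac32\mu E,$$
which proves (5.3). □

In the first example, the inner error sustains a travelling wave.

**Theorem 5.1.** *Let $\ell\ge3$ be odd and $n\ge192\cdot2^\ell$. There is a problem of order $n$ of the form (5.1), with an affine $\frac12$-averaged contraction $m$, for which Method 3.1 with $\ell_k=\ell$ fails to converge from some initial vector.*

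*Proof.* Let $\mu=2^{-\ell}$ and $n_1=n_2=64/\mu$. Let $C$ be the cyclic shift $(Cf)_j=f_{j+1}$, and take $P=C^{-n_2/4}$. For $\lambda\in(0,1)$ to be chosen, define
$$m(u)=\Big(\tfrac12(x+\lambda Cf),\ \tfrac12(z+\lambda Cf),\ \tfrac12f-\mathbf 1\Big).$$
This is a $\frac12$-averaged contraction, and $u=0$ is the unique solution.

Put
$$\zeta=e^{2\pi\mathrm i/n_2},\qquad\nu=e^{\mathrm i\vartheta},\qquad\xi=1+\mu(1-\mathrm i/2)(1-\bar\nu).$$
For $0<\vartheta\le\mu/4$,
$$|2\nu-1|^2\le1+2\vartheta^2<1+\mu\sin\vartheta\le(\operatorname{Re}\xi)^2,$$
while $\arg(2\nu-1)\ge\vartheta$ and $|\arg\xi|\le\vartheta/4$. Hence $(2\nu-1)/\xi$ has modulus in $(0,1)$. Its argument moves continuously from $0$ at $\vartheta=0$ to at least $3\mu/16>2\pi/n_2$ at $\vartheta=\mu/4$. We may therefore choose $\vartheta\in(0,\mu/4]$ and $\lambda\in(0,1)$ such that $2\nu-1=\lambda\zeta\xi$.

For small $a>0$, the vectors
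$$x_j^k=z_j^k=a\operatorname{Re}(\nu^k\zeta^j),\qquad f_j^k=a\operatorname{Re}(\xi\nu^k\zeta^j)$$
satisfy the hypotheses of Lemma 5.1. They also satisfy (5.3), with the second entry attaining the maximum. So they are the iterates, and they do not converge because $|\nu|=1$ and $\nu\ne1$. □

In the second example, the inner error accumulates along a very long path. Consider a polygon $b_0,\dots,b_K$ in $R^d$ whose moves are parallel to the axes:
$$b_k-b_{k-1}=t_k\omega_ke_{i_k},\qquad t_k>0,\quad\omega_k=\pm1.$$
Define
$$h_k(x)=\omega_k(b_k-x)_{i_k}-\max_{j\ne i_k}|(b_k-x)_j|,$$
where an empty maximum is zero. Call the polygon *admissible* if $i_{k+1}\ne i_k$ and $h_k<0$ at every point that the polygon visits after $b_k$.

An admissible polygon never returns to $b_0$, since $h_1(b_0)>0$. Admissibility is preserved by translation, scaling, the reflection $x\mapsto-x$, and embedding in more coordinates. It is also preserved by concatenating two polygons that move disjoint sets of coordinates. Indeed, on the second polygon each $h_k$ of the first is at most its value at the junction. That value is negative except for the last move, whose $h_k$ is negative because the second polygon never returns to its start.

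**Lemma 5.2.** *For every $p\ge0$ there is an admissible polygon in $R^{2p+1}$ with diameter at most one and length at least $p!/4^p$.*

*Proof.* For $p=0$, take a unit segment. Let $d\ge3$, and let $\Gamma$ be an admissible polygon in $R^{d-2}$ that starts at $0$ and has diameter at most one and length $L$. We construct one in $R^d$ with diameter at most one and length at least $(d-1)L/8$. This proves the lemma by induction.

The new polygon starts at $0$ and has legs $j=1,\dots,d-1$. Leg $j$ repeats the following two operations $N_j=2(2d-j)$ times:

1. Increase coordinate $j$ by $4$.
2. Trace a translate of $\Gamma$ or $-\Gamma$, alternately, in the coordinates other than $j$ and $j+1$.

Every point of the polygon is the sum of a *skeleton*, which records the increases, and an *offset* of norm at most one. The offset vanishes at the end of each leg, and during leg $j$ it vanishes in coordinates $j$ and $j+1$. Consecutive moves use different coordinates. Let $b$ be the end of a move in leg $j$, let $h$ be its function, and let $x$ be a later point. We check that $h(x)<0$.

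Suppose first that the move is an increase. Until the first increase of leg $j+1$ is complete, we have $x_j\ge b_j$ and $x\ne b$, so $h(x)<0$. Afterwards, $b_j-x_j\le1$ and $x_{j+1}-b_{j+1}\ge3$, so again $h(x)<0$.

Suppose next that the move belongs to a copy of $\pm\Gamma$ and changes coordinate $i\notin\{j,j+1\}$. On the rest of that copy and on the following increase, $h(x)<0$ by the concatenation property. For later points there are two cases.

- If the skeleton has not changed in coordinate $i$, then $|x_i-b_i|\le2$. One of the coordinates $j,j+1$ of $x-b$ is at least $3$.
- Otherwise $i\ge j+2$ and leg $j+1$ is complete. Then $|x_i-b_i|\le4N_i+2<4N_{j+1}-1\le x_{j+1}-b_{j+1}$.

In both cases $h(x)<0$, so the polygon is admissible. It has diameter at most $16d$ and contains at least $2d(d-1)$ copies of $\pm\Gamma$. Scaling by $1/(16d)$ completes the construction. □

**Theorem 5.2.** *Let $\ell$ be odd, let $p$ satisfy $p!/4^p\ge100(2p+1)2^\ell$, and let $n\ge4p+4$. There is a solvable problem of order $n$ of the form (5.1), with a $\frac12$-averaged obstacle, for which Method 3.1 with $\ell_k=\ell$ is unbounded from some initial vector.*

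*Proof.* Put $\mu=2^{-\ell}$, $d=2p+1$, $n_1=2d$, $n_2=1$ and $P=\mathbf 1^T/(2d)$. Let $\Gamma$ be the polygon of Lemma 5.2, translated to start at $0$. Its length $L$ is at least $100d/\mu$.

*The path.* Define an infinite periodic polygon $b_0=0,b_1,\dots$ in $[-1,1]^{2d}$ by repeating four *runs*. They trace translates of $\Gamma$ in the first $d$ coordinates, $\Gamma$ in the last $d$, $-\Gamma$ in the first $d$, and $-\Gamma$ in the last $d$. Any two consecutive runs form an admissible polygon.

By periodicity and compactness there is $\beta>0$ with $\beta\le\min_kt_k/(8d)$ and the following property. If $k\ge j+2$ and move $k$ lies in the run of move $j$ or in the next run, then
$$h_j\le-3\beta\quad\text{on }[b_{k-1},b_k]. \tag{5.4}$$

*The obstacle.* Put $\theta=(z+f)/2$. For numbers $0<c_k\le2^{-k-1}$ and $\Theta_k\ge0$ to be chosen, define
$$\varphi_k(u)=\max\Big\{\max_{j\ne i_k}|(b_k-x)_j|-\beta,\ \operatorname{dist}(\theta,[0,\Theta_k])\Big\},$$
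$$\pi_k(u)=\big[\omega_k(b_k-x)_{i_k}-\varphi_k(u)\big]_+,$$
$$m(u)=\Big(x+\sum_{k\ge1}c_k\omega_k\pi_k(u)e_{i_k},\ \theta,\ \theta\Big).$$

Coordinate $i=i_k$ of $x+\omega_k\pi_k(u)e_i$ equals $\max\{x_i,(b_k)_i-\varphi_k(u)\}$ or $\min\{x_i,(b_k)_i+\varphi_k(u)\}$, according to the sign $\omega_k$. So this vector depends nonexpansively on $u$, and it is obtained by moving $x_i$ towards $(b_k)_i$ without passing it. Since $\sum_k2c_k\le1$, convexity shows that $m$ is $\frac12$-averaged. It also shows that the first block of $m(u)$ lies in $[-1,1]^{2d}$ when $x$ does.

At $x=0$, $z=f=-2$, all $\pi_k$ vanish, and this point solves (1.1).

*The iterates.* Start from $u^0=0$. In terms of $w=f-z$, equation (5.3) reads
$$x^+=\psi_x,\qquad w^+=\frac\mu2\big[w+P(x^+-x)\big]_+,\qquad\theta^+=\theta+\frac{w^+}2.$$
By induction, $\|x\|\le1$, $\|x^+-x\|\le1$, $0\le w\le1$ and $\theta\ge0$. Hence Lemma 5.1 applies at every step, and
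$$\theta^+-\theta\ge\frac\mu4\big[P(x^+-x)\big]_+. \tag{5.5}$$
All of this remains true if the series defining $m$ is truncated.

Suppose that $x$ comes within $\beta$ of all vertices of a run in order, including the initial one. Each move with $\omega_k=1$ then raises $Px$ by at least $t_k/(2d)-2\beta\ge t_k/(4d)$. Such moves have total length at least $(L-d)/2$. By (5.5),
$$\theta\text{ increases during the run by at least }\frac{\mu(L-d)}{32d}\ge3. \tag{5.6}$$

*Choice of the constants.* We choose $c_K$, $\Theta_K$ and times $0=T_0<T_1<\cdots$ inductively. The requirement is that the iterates for the series truncated after $K$ terms satisfy
$$\|x^{T_j}-b_j\|<\beta,\qquad\theta^{T_j}>\Theta_j-1\qquad(1\le j\le K). \tag{5.7}$$

Assume (5.7), which is empty for $K=0$. Add term $K+1$, provisionally with $\Theta_{K+1}=\infty$. By continuity, $c_{K+1}>0$ can be taken so small that the finitely many strict inequalities (5.7) persist.

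Consider times from $T_K$ on, for as long as $x$ is within $\beta$ of the segment $[b_K,b_{K+1}]$. We claim that $\pi_j=0$ for all $j\le K-1$.

- If move $K+1$ lies in the run of move $j$ or the next, then $\pi_j\le[h_j(x)+\beta]_+=0$ by (5.4), since $h_j$ has Lipschitz constant two.
- Otherwise a complete run lies between the two moves. Then (5.6) and (5.7) give $\theta>\Theta_j+2$, and again $\pi_j=0$.

Term $K$, if $K\ge1$, only moves coordinate $i_K$ towards $(b_K)_{i_K}=(b_{K+1})_{i_K}$. Thus all coordinates other than $i_{K+1}$ stay at distance less than $\beta$ from those of $b_{K+1}$, and $\varphi_{K+1}=0$. Term $K+1$ therefore moves coordinate $i_{K+1}$ monotonically and geometrically to its value at $b_{K+1}$.

In particular, $x$ stays within $\beta$ of the segment, and $\|x^{T_{K+1}}-b_{K+1}\|<\beta$ for some $T_{K+1}>T_K$. Now set $\Theta_{K+1}=\theta^{T_{K+1}}$. Since $\theta$ is nondecreasing, this does not alter the iterates up to time $T_{K+1}$. So (5.7) holds for $K+1$.

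The truncated obstacles converge locally uniformly to $m$. Hence the iterates for $m$ satisfy $\|x^{T_j}-b_j\|\le\beta$ for all $j$. By (5.6), $\theta^{T_j}\to\infty$. □

**Corollary 5.1.** *Consider all problems of order $n$, with all multisplittings and parameters, that satisfy Assumption 2.1 with $\alpha=1/2$ and the bound (5.2). Let $\ell_{\rm u}(n)$ be the least $\ell$ such that Method 3.1 converges from every initial vector whenever the solution is unique and all $\ell_k\ge\ell$. Define $\ell_{\rm s}(n)$ in the same way for all solvable problems. Then, as $n\to\infty$,*
$$\ell_{\rm u}(n)=\log_2n+O(1),$$
$$\Big(\frac14-o(1)\Big)n\log_2n\le\ell_{\rm s}(n)\le\big(2+o(1)\big)n\log_2n.$$

*Proof.* The upper bounds follow by inserting (5.2) into Theorems 4.2 and 4.3. For the lower bounds, take the largest odd $\ell$ allowed by Theorem 5.1, and by Theorem 5.2 with $p=\lfloor n/4\rfloor-1$. Stirling's formula gives the stated asymptotics. □

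## 6. Conclusion

For $H_+$-matrices that are weakly dominant in the weight for which the obstacle is averaged, the MSM method needs neither a contractive obstacle nor a unique solution. If its inner iteration converges geometrically, a fixed number of sweeps suffices on every solvable problem. With the averaging and inner convergence constants of Corollary 5.1, the worst-case number is logarithmic in $n$ when the solution is unique, and of order $n\log n$ in general. We have not determined the leading constant in the second bound, and the examples do not indicate how many sweeps are needed on typical problems.

## References

[1] Z-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17**, 917-933 (2010).

[2] Z-Z. Bai and L-L. Zhang, *Modulus-based synchronous multisplitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **20**, 425-439 (2013).

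[3] A. Bensoussan and J-L. Lions, *Impulse Control and Quasi-Variational Inequalities*, Gauthier-Villars (1984).

[4] M. Bravo, R. Cominetti and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces*, arXiv:1705.09340 (2017).

[5] E. Durand-Cartagena and J.T. Tyson, *Metric spaces with small rough angles and the rectifiability of rough self-contracting curves*, arXiv:2504.03362 (2025).

[6] A. Frommer and D.B. Szyld, *H-splittings and two-stage iterative methods*, Numer. Math. **63**, 345-356 (1992).

[7] B. Hanouzet and J-L. Joly, *Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite*, C. R. Acad. Sci. Paris Sér. A **286**, 735-738 (1978).

[8] J-T. Hong and C-L. Li, *Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems*, Numer. Linear Algebra Appl. **23**, 629-641 (2016).

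[9] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59**, 65-71 (1976).

[10] B. Kumar, Deepmala and A.K. Das, *New relaxation modulus based iterative method for large and sparse implicit complementarity problem*, arXiv:2306.03563 (2023).

[11] C-L. Li and J-T. Hong, *Modulus-based synchronous multisplitting iteration methods for an implicit complementarity problem*, East Asian J. Appl. Math. **7**, 363-375 (2017).

[12] J-S. Pang, *On the convergence of a basic iterative method for the implicit complementarity problem*, J. Optim. Theory Appl. **37**, 149-162 (1982).

[13] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14**, 206-214 (1981).

[14] R. Sine, *Hyperconvexity and approximate fixed points*, Nonlinear Anal. **13**, 863-869 (1989).

[15] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, arXiv:1707.04922 (2017).

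[16] A. Wang, Y. Cao and Q. Shi, *Convergence analysis of modulus-based matrix splitting iterative methods for implicit complementarity problems*, J. Inequal. Appl. **2018**, Article 2 (2018).

[17] Y. Wang, J-F. Yin, Q-Y. Dou and R. Li, *Two-step modulus-based matrix splitting iteration methods for a class of implicit complementarity problems*, Numer. Math. Theor. Meth. Appl. **12**, 867-883 (2019).

[18] H. Zheng and S. Vong, *A modified modulus-based matrix splitting iteration method for solving implicit complementarity problems*, Numer. Algorithms **82**, 573-592 (2019).
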